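\documentclass[12pt, a4paper]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb,dsfont,mathrsfs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\oP}{o_{\mathbb{P}}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A critical dimension for extreme quantile regression in the proportional tail model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when, in the proportional tail model, a conditional quantile of order $1-1/n$ can be estimated with the same Gaussian limit as the unconditional Weissman estimator based on $k$ exceedances. The second order rate is $A(t)=t^{-\rho}$ with $\rho$ known, and we work at an interior point of a $d$-dimensional cube on which the design density is bounded below and the skedasis function is real analytic. The limit is attainable for every $k\to\infty$ with $\sqrt{k}A(n/k)\to0$ if and only if $d\le 2+1/\rho$. In higher dimension, this bias condition must be strengthened by exactly the factor $(\log n)^{\rho(d-2)-1}$. If the responses below the threshold are not used, the limit is attainable if and only if $d=1$. We also find the minimax rate on bounded subclasses and, above the critical dimension, the exact asymptotic length of the shortest equal-tailed confidence intervals of fixed logarithmic length.
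\end{abstract}

\section{Introduction and main results}

\subsection{Framework}

A quantile $q(\alpha_n)$ that is exceeded with probability $\alpha_n=O(1/n)$ lies at or beyond the edge of a sample of size $n$. For a heavy tail with extreme value index $\gamma>0$, Weissman's estimator \cite{W78} reaches it by extrapolating from the $k$ largest observations. Under the bias condition $\sqrt kA(n/k)\to0$, where $A$ is the second order rate, its logarithmic error is asymptotically normal with standard deviation $\gamma\log(k/(n\alpha_n))/\sqrt k$; see \cite[Chapter 4]{dHF06}.

When the quantile depends on a covariate $X\in\mathbb R^d$, one usually has to localize and the rate deteriorates, as in Daouia et al. \cite{DGG13}. The proportional tail model, adapted by Bobbia, Dombry and Varron \cite{BDV20} from the heteroscedastic extremes of Einmahl et al. \cite{EdHZ16}, offers a way around this loss. The index $\gamma$ is common to all values of $X$, which acts only through a multiplicative skedasis function $\sigma$. Extrapolation magnifies the error on $\gamma$ but not the error on $\sigma$, so the latter may be negligible. Accordingly, Theorem 1.4 of \cite{BDV20} states that a plug-in estimator of the conditional quantile has the same limit as the unconditional Weissman estimator, under the condition $\sqrt k^{1+\varepsilon}A(n/k)\to0$ for some $\varepsilon>0$.

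In this paper we find how far this conclusion can be pushed when $A(t)=t^{-\rho}$. For analytic skedasis functions, and for a scale of classes around them, we give a necessary and sufficient condition for some estimator to have this limit. It turns out that the exponent $\varepsilon$ can be removed only up to a critical dimension, equal to $2+1/\rho$ in the analytic case. Beyond it the error on $\sigma$ dominates the minimax risk, and we compute its exact constant.

Kernel estimators of $\sigma$ for a scalar covariate are studied in \cite{EdHZ16}, by B\"ucher and Jennessen \cite{BJ22} under serial dependence, and by Bladt and Henningsen \cite{BH26} under censoring. Chen and Zhou \cite{CZ26} treat a parametric skedasis function in high dimension. These works analyze particular estimators. Lower bounds without covariate are due to Hall and Welsh \cite{HW84}, Drees \cite{D01} and Novak \cite{N14}, among others. For analytic functions in classical models, where a logarithmic factor is lost with respect to the parametric rate, see Golubev and Levit \cite{GL96} and Ibragimov \cite{I01}. We know of no earlier critical dimension of this kind, nor of an exact minimax constant for conditional quantiles in this model.

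Section~\ref{sec:model} describes the model and the estimators, and Sections~\ref{sec:clt} and~\ref{sec:minimax} state the results. Section~\ref{sec:duality} builds the weights of the estimators by duality. The theorems are proved in Section~\ref{sec:proofs}, and the appendix contains a lemma on Christoffel functions.

\subsection{The proportional tail model}\label{sec:model}

Fix $\rho>0$, $r>0$ and a point $x_0$ of the cube $Q=[-1,1]^d$. Set
\[
\kappa:=2+\frac1\rho,\qquad D:=d+\#\{j:\ |x_{0,j}|=1\},
\]
so that $D=d$ at interior points. Let $\Pi_N$ be the space of real polynomials of degree less than $N$ in each of the $d$ variables, and let $E_N(\sigma):=\inf_{P\in\Pi_N}\sup_Q|\sigma-P|$.

We observe i.i.d. copies $(X_i,Y_i)_{1\le i\le n}$ of a pair $(X,Y)\in\mathbb R^d\times(0,\infty)$. Its law is specified by the design $\mathbf P_X$ and by continuous conditional distribution functions $F_x=1-\bar F_x$. The target is $q(\alpha_n|x_0):=F_{x_0}^\leftarrow(1-\alpha_n)$, and \emph{we always assume that $\alpha_n=O(1/n)$}. The model requires that, for some $\gamma,b>0$ and some positive function $\sigma$ with $\int\sigma\,d\mathbf P_X=1$,
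\begin{gather}
\left|\frac{\bar F_x(bu^{-\gamma})}{\sigma(x)u}-1\right|\le Ku^\rho,\qquad x\in\mathbb R^d,\ 0<u\le u_0,\label{tail}\\
\mathbf P_X(dx)\ge f_0\,dx\quad\text{and}\quad\sigma\ge\sigma_0\quad\text{on }Q,\label{design}\\
E_N(\sigma)\le M\exp(-aN^r),\qquad N\ge1.\label{smooth}
\end{gather}
We write $\mathcal M_r$ for the set of laws that satisfy these conditions for some positive constants $K,u_0,f_0,\sigma_0,M,a$.

Condition \eqref{tail} is equivalent to the two second order conditions (3) and (4) of \cite{BDV20} with $A(t)=t^{-\rho}$. It implies them after integration in $x$. Conversely, their condition (4) forces $y^{1/\gamma}\mathbb P(Y>y)$ to converge to a positive limit with relative error $O(\mathbb P(Y>y)^\rho)$, and (3) then gives \eqref{tail}. By Bernstein's theorem (see \cite{S62} for several variables), \eqref{smooth} holds with $r=1$ for some $M,a$ exactly when $\sigma$ is real analytic on $Q$. If it holds with $r>1$, then $\sigma$ agrees on $Q$ with an entire function. For every $r>0$ it implies that $\sigma$ is $C^\infty$ on $Q$.

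Let $\hat\gamma_k:=k^{-1}\sum_{i=1}^k\log(Y_{n-i+1:n}/Y_{n-k:n})$ be the Hill estimator. As in \cite{BDV20,EdHZ16}, an estimator $\hat\sigma$ of $\sigma(x_0)$ gives the quantile estimator
\begin{equation}\label{plugin}
\hat q:=Y_{n-k:n}\left(\frac{k\hat\sigma}{n\alpha_n}\right)^{\hat\gamma_k}.
\end{equation}
Call a vector $w\in\mathbb R^n$ \emph{$N$-exact} if $w_i=0$ whenever $X_i\notin Q$ and
\[
\sum_{i=1}^nw_iP(X_i)=P(x_0)\quad\text{for all }P\in\Pi_N.
\]
With $w$ the $N$-exact vector that minimizes $\|w\|_1+nN^{-D}\|w\|_2^2$, we define
\begin{equation}\label{sigmahat}
\hat\sigma_{N,m}:=\frac nm\sum_{i=1}^nw_i\mathds 1_{\{Y_i>Y_{n-m:n}\}}.
\end{equation}
The number $m$ of exceedances may differ from $k$. An estimate of $\sigma(x_0)$ that is undefined or not positive is replaced by $1$.

\subsection{Extreme quantile regression at the unconditional rate}\label{sec:clt}

Let $k=k_n$ be a sequence of integers such that
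\begin{equation}\label{bias}
k\to\infty\quad\text{and}\quad\sqrt k\,(k/n)^\rho\to0,
\end{equation}
and put $L_n:=\log(k/(n\alpha_n))$. We say that a sequence of estimators $\hat q_n$ has the \emph{Weissman limit} if, under every fixed law of $\mathcal M_r$,
\begin{equation}\label{clt}
\frac{\sqrt k}{L_n}\log\frac{\hat q_n}{q(\alpha_n|x_0)}\overset{\mathscr L}{\longrightarrow}\mathcal N(0,\gamma^2).
\end{equation}
No uniformity in the law is required. An estimator \emph{uses a single threshold} if it is a function of $(X_i,\,Y_i\vee Y_{n-k:n})_{1\le i\le n}$.

\begin{theorem}\label{thm:clt}
Assume \eqref{bias}.
\begin{enumerate}
\item Some sequence of estimators has the Weissman limit if and only if
\begin{equation}\label{cond1}
\frac{\sqrt k}{L_n}\left(\frac{(\log n)^{D/r}}{n}\right)^{1/\kappa}\to0.
\end{equation}
\item Some sequence of estimators using a single threshold has the Weissman limit if and only if
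\begin{equation}\label{cond2}
\frac{(\log k)^{D/(2r)}}{L_n}\to0.
\end{equation}
\end{enumerate}
When the condition holds, one can take \eqref{plugin} and \eqref{sigmahat} with suitable deterministic $N$ and $m$. When it fails, each sequence of estimators of the kind considered violates \eqref{clt} under some law of $\mathcal M_r$ for which $X$ is uniform on $Q$ and $Y$ is exactly standard Pareto.
\end{theorem}

\begin{corollary}\label{cor:dim}
Let $\alpha_n\asymp1/n$. Under \eqref{bias}, the Weissman limit is attainable if and only if
\begin{equation}\label{cond3}
\sqrt k\,(k/n)^\rho\,(\log n)^{\rho(D/r-\kappa)}\to0.
\end{equation}
Hence it is attainable for all sequences satisfying \eqref{bias} if and only if
\[
D\le r\left(2+\frac1\rho\right).
\]
With a single threshold it is attainable if and only if $D<2r$, whichever sequence satisfying \eqref{bias} is used.
\end{corollary}

For example, take $r=1$ and $\rho=1$, which is the second order rate of Fr\'echet distributions. At an interior point the classical condition \eqref{bias} is sufficient in dimensions $1$, $2$ and $3$. In dimension $4$ it is not sufficient for any estimator, even if $\sigma$ is known to be entire (take $1<r<4/3$). A single threshold works only in dimension $1$, and not at the endpoints of the interval.

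\begin{remark}
Theorem 1.4 in the arXiv version of \cite{BDV20} asks only that $\sigma$ be continuous, and a condition on the smoothing bias is missing there. Let $X$ be uniform on $[-1,1]$, let $\sigma(x)=\frac34(1+x^2)$ and let $\bar F_x(y)=\min\{1,\sigma(x)/y\}$. The threshold $\sqrt n$, the bandwidth $h_n=1/\log n$ and the level $\alpha_n=1/n$ satisfy its assumptions. Yet the relative error of the kernel estimator of $\sigma(0)$ is $h_n^2/3+\OP(n^{-1/4}h_n^{-1/2})$, so the normalized error of the quantile estimator diverges. Corollary~\ref{cor:dim} with $r\le d/2$ shows that, in any dimension, no estimator using a single threshold has the Weissman limit for all $C^\infty$ skedasis functions. The proof applies to deterministic thresholds as well.
\end{remark}

\subsection{Minimax rate and exact constant}\label{sec:minimax}

Now fix positive constants $\bar\gamma,K,u_0,f_0,\sigma_0,M,a$ with $\sigma_0<1$ and $u_0+2^df_0\le1$. Let $\mathcal C$ be the class of laws satisfying \eqref{tail}--\eqref{smooth} with these constants, for some $\gamma\le\bar\gamma$ and some $b>0$. Every law of $\mathcal M_r$ belongs to such a class. Fix $\beta\in(0,1/2)$ and let $z_\beta:=\Phi^{-1}(1-\beta)$, with $\Phi$ the standard normal distribution function. Following Huber's criterion \cite{H68}, we define $R_n$ as the infimum of the $t>0$ for which some estimator satisfies, under every law of $\mathcal C$,
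\[
\mathbb P\big(\hat q_n>e^{t}q(\alpha_n|x_0)\big)\le\beta\quad\text{and}\quad
\mathbb P\big(\hat q_n<e^{-t}q(\alpha_n|x_0)\big)\le\beta .
\]
Thus $2R_n$ is the smallest fixed length, on the logarithmic scale, of an equal-tailed confidence interval of level $1-2\beta$ that is valid over $\mathcal C$.

\begin{theorem}\label{thm:rate}
For every $x_0\in Q$,
\[
R_n\asymp n^{-1/\kappa}\Big(\log(1/\alpha_n)+(\log n)^{D/(r\kappa)}\Big).
\]
\end{theorem}

The first term is already present when $X$ and $Y$ are independent. The second is the price of the covariate, and we can evaluate it exactly when it dominates. Let $\mathscr C_\kappa$ be the smallest constant such that $|f(0)|^\kappa\le\mathscr C_\kappa\int_{\mathbb R}|f|^\kappa$ for all entire functions $f$ of exponential type at most $\pi$. It is studied by Brevig et al. \cite{BCOS22}, who prove that $\mathscr C_\kappa<\kappa/2$ for $\kappa>2$. Put
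\[
c_\rho:=\frac{(1+\rho)^{1+1/\rho}(1+2\rho)}{2\rho^2},\qquad N^*_n:=\left(\frac{\log n}{\kappa a}\right)^{1/r}.
\]

\begin{theorem}\label{thm:const}
Assume that $x_0$ is interior to $Q$ and that $\log(1/\alpha_n)=o\big((\log n)^{d/(r\kappa)}\big)$. Then
\[
R_n\sim\bar\gamma\left(\frac{c_\rho K^{1/\rho}z_\beta^2}{n\,\sigma_0f_0}\prod_{j=1}^d\frac{\mathscr C_\kappa N^*_n}{\pi\sqrt{1-x_{0,j}^2}}\right)^{1/\kappa}.
\]
\end{theorem}

For $\alpha_n\asymp1/n$ the second assumption means that $d>r\kappa$. The estimator attaining the constant gives each observation its own threshold, which is lower when its weight is larger.

\begin{remark}
All our estimators may depend on $\rho$ and $r$, and those of this subsection on the constants of $\mathcal C$. We do not study adaptation, nor the exact constant when the first term of Theorem~\ref{thm:rate} is not negligible.
\end{remark}

\section{A duality approach}\label{sec:duality}

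The exponent $\kappa$ arises as follows. Under \eqref{tail}, a change $g(x)$ of the skedasis function can be confined to a top fraction of order $|g(x)|^{1/\rho}$ of the conditional distribution. The information that the sample carries about $g$ is then of order $n\int|g|^\kappa$. This leads to the $L^\kappa$ Christoffel function
\[
\lambda_N:=\min\Big\{\int_Q|P|^\kappa:\ P\in\Pi_N,\ P(x_0)=1\Big\}.
\]
Polynomials peaking at $x_0$ will give the lower bounds, and dual weights will give the estimators. Matching a hardest pair of hypotheses with a linear estimator in this way is the method of Donoho \cite{D94}.

From now on $c$ and $C$ denote positive constants that do not depend on $n$, on $N$, or on the law within the class considered. Norms of polynomials are taken on $Q$. Markov's inequality $\|\partial_jP\|_\infty\le N^2\|P\|_\infty$ shows that $|P|\ge\|P\|_\infty/2$ on a cube of side $1/(2dN^2)$, whence
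\begin{equation}\label{nikolskii}
\|P\|_\infty^\kappa\le CN^{2d}\int_Q|P|^\kappa,\qquad P\in\Pi_N.
\end{equation}
To localize, we use $\psi_N(x):=\prod_{j}\big(1-(x_j-x_{0,j})^2/4\big)^{\lceil\sqrt N\rceil}$. It satisfies
\begin{equation}\label{psi}
\psi_N(x_0)=1,\qquad 0\le\psi_N(x)\le e^{-\sqrt N|x-x_0|^2/4}\ \text{ on }Q,\qquad\int_Q\psi_N\le CN^{-d/4},
\end{equation}
and $\psi_N\Pi_N\subset\Pi_{N^+}$, where $N^+:=N+2\lceil\sqrt N\rceil$.

\begin{lemma}\label{lem:needle}
There is $\phi_N\in\Pi_N$ with $\phi_N(x_0)=1$, $0\le\phi_N\le2^d$ on $Q$ and $\int_Q\phi_N^2\le CN^{-D}$. In particular $\lambda_N\le CN^{-D}$.
\end{lemma}

\begin{proof}
Taking products, we may assume $d=1$. Write $x_0=\cos\theta_0$ with $\theta_0\in[0,\pi]$. Let $J(t):=\big(\sin(Nt/2)/(N\sin(t/2))\big)^2$ be the normalized Fej\'er kernel, and define
\[
\phi_N(\cos\theta):=\frac{J(\theta-\theta_0)+J(\theta+\theta_0)}{1+J(2\theta_0)}.
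\]
Then $\phi_N\in\Pi_N$, $\phi_N(x_0)=1$ and $0\le\phi_N\le2$. For $\theta\in[0,\pi]$, the distance from $\theta+\theta_0$ to $2\pi\mathbb Z$ is at least $|\theta-\theta_0|$, so $\phi_N(\cos\theta)\le C(1+N|\theta-\theta_0|)^{-2}$. Therefore
\[
\int_{-1}^1\phi_N^2\le C\int_{\mathbb R}\frac{\sin\theta_0+|t|}{(1+N|t|)^4}\,dt\le C\Big(\frac{\sin\theta_0}N+\frac1{N^2}\Big).\qedhere
\]
\end{proof}

In the rest of this section, $N\to\infty$ and $N$ is bounded by a power of $\log n$. Cut $Q$ into $\lceil n^{1/(2d)}\rceil^d$ congruent cubic cells, of volume $v_n\asymp n^{-1/2}$, and set $\nu:=\lfloor(1-n^{-1/8})nf_0v_n\rfloor$. Let $\Omega_n$ be the event that every cell contains at least $\nu$ of the $X_i$. By \eqref{design} and Chernoff's bound, $\mathbb P(\Omega_n^c)\le C\sqrt n\exp(-cn^{1/4})\to0$.

The first construction of weights uses the norming set argument of scattered data approximation \cite{JSW99}.

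\begin{proposition}\label{prop:weights}
For large $n$, on $\Omega_n$, there is an $N$-exact vector with $\|w\|_1\le C$ and $\|w\|_\infty\le CN^D/n$. Consequently, the weights in \eqref{sigmahat} satisfy $\|w\|_1\le C$ and $\|w\|_2^2\le CN^D/n$.
\end{proposition}

\begin{proof}
\underline{Step 1:} We show that for each $P\in\Pi_N$ there is a box $\Gamma\subset Q$, with sides at least $cN^{-2}$, such that
\begin{equation}\label{box}
|\Gamma|\le N^{-D}\quad\text{and}\quad|\Gamma|\min_\Gamma|P|\ge cN^{-D}|P(x_0)|.
\end{equation}
Let $I:=\{j:|x_{0,j}|<1\}$, so that $D=|I|+2(d-|I|)$, and let
\[
T(\theta):=P(\cos\theta_1,\dots,\cos\theta_d)\prod_{j\in I}\sin\theta_j .
\]
This trigonometric polynomial has degree at most $N$ in each variable, and $\sup|T|\ge c|P(x_0)|$. By Bernstein's inequality, $|T|\ge\frac12\sup|T|$ on a cube $\prod_j\Theta_j\subset[0,\pi]^d$ of side $\eta:=1/(2dN)$. The interval $\cos\Theta_j$ has length $\int_{\Theta_j}\sin$, which lies between $\eta^2/3$ and $\eta$. By concavity of the sine, this length is also at least $\frac\eta2\max_{\Theta_j}\sin$. Take $\Gamma=\prod_j\Gamma_j$, where $\Gamma_j=\cos\Theta_j$ for $j\in I$, and $\Gamma_j$ is a subinterval of $\cos\Theta_j$ of length $\eta^2/3$ otherwise. Then $|\Gamma|\le\eta^D$ and, for $x\in\Gamma$,
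\[
|\Gamma|\,|P(x)|\ge(\eta/2)^{|I|}(\eta^2/3)^{d-|I|}\,\tfrac12\sup|T|.
\]
This proves \eqref{box}.

\underline{Step 2:} The sides of the cells are $o(N^{-2})$. So, on $\Omega_n$, we can select $\lceil nf_0|\Gamma|/2\rceil$ indices with $X_i\in\Gamma$. Put $w_i=C_1\sgn P(X_i)N^D/n$ for these indices and $w_i=0$ for the others. By \eqref{box}, we can fix $C_1$ and then $C_2$, independently of $P$, so that $\sum_iw_iP(X_i)\ge|P(x_0)|$ and $w$ belongs to
\[
\mathcal W:=\{w:\ \|w\|_\infty\le C_1N^D/n,\ \|w\|_1\le C_2,\ w_i=0\text{ if }X_i\notin Q\}.
\]
The linear forms $P\mapsto\sum_iw_iP(X_i)$, $w\in\mathcal W$, make up a compact convex subset of the dual of $\Pi_N$. We have shown that no $P$ strictly separates the evaluation at $x_0$ from this set. Hence the evaluation belongs to it. The last assertion follows from $\|w\|_2^2\le\|w\|_1\|w\|_\infty$.
\end{proof}

The exact constant requires weights of asymptotically minimal norm for the conjugate exponent $\kappa':=(1+2\rho)/(1+\rho)$.

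\begin{proposition}\label{prop:optimal}
Let $x_0$ be interior to $Q$ and put $W:=(nf_0\lambda_N)^{-1/\kappa}$. For large $n$, on $\Omega_n$, there is an $N$-exact vector $w$, computed from the covariates, such that uniformly over $\mathcal C$
\begin{gather*}
\sum_i\sigma(X_i)|w_i|^{\kappa'}\le(1+o(1))\sigma(x_0)W^{\kappa'},\\
\|w\|_1\le CW\big(nN^{-d/4}\big)^{1/\kappa},\qquad\|w\|_\infty\le N^C/n.
\end{gather*}
\end{proposition}

\begin{proof}
Let $S$ consist of the first $\nu$ indices in each cell. For $P\in\Pi_{N^+}$, Markov's inequality and \eqref{nikolskii} bound the oscillation of $|P|^\kappa$ on a cell by $CN^{2+2d}n^{-1/(2d)}\int_Q|P|^\kappa$. Therefore, uniformly in $P\in\Pi_{N^+}$,
\begin{equation}\label{mz}
\sum_{i\in S}|P(X_i)|^\kappa=(1+o(1))\,nf_0\int_Q|P|^\kappa.
\end{equation}
Let $P^*$ minimize the left-hand side over $P\in\Pi_{N^+}$ with $P(x_0)=1$, and let $\Sigma$ be the minimum. Lemma~\ref{lem:christoffel} gives $\lambda_{N^+}\sim\lambda_N\asymp N^{-d}$, so $\Sigma\sim W^{-\kappa}$. Define
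\[
w_i':=\Sigma^{-1}|P^*(X_i)|^{\kappa-1}\sgn P^*(X_i)\,\mathds 1_{\{i\in S\}}.
\]
The first order condition reads $\sum_iw_i'P(X_i)=0$ whenever $P(x_0)=0$. Since $\sum_iw_i'P^*(X_i)=1$, the vector $w'$ is $N^+$-exact. Moreover $\|w'\|_{\kappa'}=\Sigma^{-1/\kappa}\sim W$, and $\|w'\|_\infty\le N^C/n$ by \eqref{nikolskii} and \eqref{mz}.

The vector $w_i:=w_i'\psi_N(X_i)$ is $N$-exact and obeys the same bound in supremum norm. H\"older's inequality, \eqref{mz} applied to $\psi_N$, and \eqref{psi} give the bound on $\|w\|_1$. Finally, the skedasis functions of $\mathcal C$ are uniformly bounded, by \eqref{tail} and $\bar F_x\le1$. By \eqref{smooth} they are equicontinuous on $Q$. Hence \eqref{psi} gives $\sup_Q\sigma\psi_N^{\kappa'}\le(1+o(1))\sigma(x_0)$, which proves the first inequality.
\end{proof}

\section{Proofs}\label{sec:proofs}

Throughout, $U:=(Y/b)^{-1/\gamma}$, and $G_x$ is the distribution function of $U$ given $X=x$. Condition \eqref{tail} reads $|G_x(u)-\sigma(x)u|\le K\sigma(x)u^{1+\rho}$ for $u\le u_0$. All symbols $O$, $o$, $\OP$ and $\oP$ are uniform over a class $\mathcal C$. Inverting \eqref{tail} gives
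\begin{equation}\label{quantile}
\log q(\alpha_n|x_0)=\log b+\gamma\log\big(\sigma(x_0)/\alpha_n\big)+O(n^{-\rho}),
\end{equation}
where $n^{-\rho}=o(n^{-1/\kappa})$. An $N$-exact vector has $\|w\|_1\ge1$, and so it satisfies
\begin{equation}\label{exact}
\Big|\sum_iw_i\sigma(X_i)-\sigma(x_0)\Big|\le2\|w\|_1E_N(\sigma).
\end{equation}
We also use Pinsker's inequality in the form $\|\mathbf P_1^{\otimes n}-\mathbf P_0^{\otimes n}\|_{TV}^2\le n\chi^2(\mathbf P_1,\mathbf P_0)/2$.

\subsection{Proof of Theorem \ref{thm:clt}}

\subsubsection{The conditions are sufficient}

The first lemma rests on the classical coupling with a Pareto sample; see \cite{BDV19} for a quantitative version of that coupling.

\begin{lemma}\label{lem:marginal}
If $k\to\infty$ and $k/n\to0$, then
\begin{equation}\label{hill}
\frac{\hat\gamma_k}\gamma=\bar e_k+\OP\big((k/n)^\rho\big),\qquad
\log\frac{nU_{k+1:n}}k=\OP\big(k^{-1/2}+(k/n)^\rho\big),
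\end{equation}
where $\bar e_k$ is distributed as the mean of $k$ independent standard exponential variables. If moreover $\sqrt k(k/n)^\rho=O(1)$ and $\hat\sigma=\sigma(x_0)+\oP(1)$, the estimator \eqref{plugin} satisfies
\begin{equation}\label{decomp}
\log\frac{\hat q}{q(\alpha_n|x_0)}=(\hat\gamma_k-\gamma)L_n+\gamma\log\frac{\hat\sigma}{\sigma(x_0)}+\OP(k^{-1/2}).
\end{equation}
\end{lemma}

\begin{proof}
The distribution function $G$ of $U$ is continuous and satisfies $|G(u)/u-1|\le Ku^\rho$ for $u\le u_0$. So the variables $Z_i:=G(U_i)$ are uniform, and $|\log(U_i/Z_i)|\le CZ_i^\rho$ when $Z_i\le c$. Now \eqref{hill} follows from R\'enyi's representation and from $nZ_{k+1:n}/k=1+\OP(k^{-1/2})$. Since $Y_{n-k:n}=bU_{k+1:n}^{-\gamma}$, equation \eqref{quantile} shows that the left-hand side of \eqref{decomp} equals
\[
(\hat\gamma_k-\gamma)(L_n+\log\hat\sigma)+\gamma\log\frac{\hat\sigma}{\sigma(x_0)}-\gamma\log\frac{nU_{k+1:n}}k+O(n^{-\rho}).\qedhere
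\]
\end{proof}

\begin{proposition}\label{prop:sigma}
Let $m\to\infty$ with $m/n\to0$, and let $N\to\infty$ be bounded by a power of $\log n$. Then
\[
\hat\sigma_{N,m}-\sigma(x_0)=\OP\Big(E_N(\sigma)+\sqrt{N^D/m}+(m/n)^\rho\Big).
\]
In particular, for $m=\lceil n(N^D/n)^{1/(2\rho+1)}\rceil$ the error is $\OP\big(E_N(\sigma)+(N^D/n)^{1/\kappa}\big)$.
\end{proposition}

\begin{proof}
We work on $\Omega_n$ and use the bounds of Proposition~\ref{prop:weights}. With $\hat t:=U_{m+1:n}$ and $\mathbb G(t):=\sum_iw_i\big(\mathds 1_{\{U_i<t\}}-G_{X_i}(t)\big)$, we have
\[
\hat\sigma_{N,m}=\frac nm\sum_iw_iG_{X_i}(\hat t)+\frac nm\mathbb G(\hat t).
\]
By \eqref{hill}, $\hat t\le2m/n$ with probability tending to one. In that case \eqref{tail} and \eqref{exact} show that the first term equals
\[
\frac{n\hat t}m\Big(\sigma(x_0)+O\big(E_N(\sigma)+(m/n)^\rho\big)\Big),
\]
and $n\hat t/m$ is controlled by \eqref{hill}. For the second term, condition on the covariates and symmetrize with independent random signs. Doob's inequality, applied to the partial sums taken in the order of the $U_i$, gives
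\[
\mathbb E\Big[\sup_{t\le2m/n}\mathbb G(t)^2\,\Big|\,X_1,\dots,X_n\Big]\le16\sum_iw_i^2G_{X_i}(2m/n)\le C\frac{N^Dm}{n^2}.\qedhere
\]
\end{proof}

Assume \eqref{cond1}. Take $N=\lceil\ell_n(\log n)^{1/r}\rceil$, where $\ell_n\le\log n$ tends to infinity so slowly that $(N^D/n)^{1/\kappa}=o(L_n/\sqrt k)$. Take $m$ as in the last part of Proposition~\ref{prop:sigma}. Whatever the constants $M$ and $a$, we have $E_N(\sigma)=o(1/n)$.

Under \eqref{cond2}, take instead $m=k$ and $N=\lceil\ell_n(\log k)^{1/r}\rceil$, where $\ell_n\le\log k$ tends to infinity so slowly that $N^{D/2}=o(L_n)$. The estimator then uses a single threshold, and $E_N(\sigma)=o(1/k)$.

Note that $L_n\to\infty$. In both cases, under each law of $\mathcal M_r$, the estimator $\hat\sigma_{N,m}$ is therefore consistent and its error is $\oP(L_n/\sqrt k)$. Now \eqref{clt} follows from Lemma~\ref{lem:marginal} and the central limit theorem for $\bar e_k$.

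\subsubsection{The conditions are necessary}

To defeat a sequence of estimators with one law, we superpose perturbations designed for a sparse sequence of sample sizes and switch them on at random. This device comes from the theory of individual lower bounds; see Antos et al. \cite{AGK00}.

\underline{Step 1: a family of laws.} Suppose that the quantity in \eqref{cond1} (case 1) or in \eqref{cond2} (case 2) is at least $\epsilon>0$ along a subsequence $(n_j)$. Put $(m_j,p):=(n_j,\kappa)$ in case 1 and $(m_j,p):=(k_{n_j},2)$ in case 2. With constants $\eta\le1\le\Lambda$ to be chosen, define
\[
N_j:=\lceil\Lambda(\log m_j)^{1/r}\rceil,\qquad\delta_j:=\eta\big(N_j^D/m_j\big)^{1/p},\qquad g_j:=\delta_j\Big(\phi_{N_j}-\int\phi_{N_j}\,d\mu\Big),
\]
where $\mu$ is the uniform distribution on $Q$. Let $t_j:=\delta_j^{1/\rho}$ in case 1 and $t_j:=1/2$ in case 2. By Lemma~\ref{lem:needle},
\[
\|g_j\|_\infty\le2^d\delta_j,\qquad\int g_j^2\,d\mu\le C\delta_j^2N_j^{-D},\qquad g_j(x_0)\sim\delta_j,
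\]
with $C$ independent of $\eta$ and $\Lambda$. Put $a:=1/(2p(2\Lambda)^r)$. After thinning the subsequence, we may assume that for all $j$
\[
\delta_1\le2^{-d-2},\qquad\delta_{j+1}\le\delta_j/2,\qquad t_j\le1/2,\qquad\delta_j\le m_j^{-1/(2p)}\le\exp(-aN_j^r).
\]
Let $h:=\mathds 1_{(0,1]}-\mathds 1_{(1,2]}$. For $\omega\in\{0,1\}^{\mathbb N}$, define $\mathbf P_\omega$ as follows. The covariate has law $\mu$, $Y=1/U$, and given $X=x\in Q$ the variable $U$ has density
\[
1+\sum_j\omega_jg_j(x)h(u/t_j),\qquad0<u<1.
\]
For $x\notin Q$, take $U$ uniform. These densities lie in $[1/2,3/2]$. Since $\int g_j\,d\mu=0$, the marginal law of $U$ is uniform and $Y$ is standard Pareto.

We check that $\mathbf P_\omega\in\mathcal M_r$, with $\gamma=b=1$ and $\sigma_\omega=1+\sum_j\omega_jg_j$ on $Q$. The integral $\int_0^uh(s/t_j)\,ds$ lies in $[0,u]$ and equals $u$ for $u\le t_j$. Hence
\[
|G_x(u)-\sigma_\omega(x)u|\le2^du\sum_{j:\,t_j<u}\delta_j.
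\]
The right-hand side is at most $2^{d+1}u^{1+\rho}$ in case 1, and it vanishes for $u\le1/2$ in case 2. Also $E_N(\sigma_\omega)\le2^d\sum_{j:N_j>N}\delta_j\le2^{d+1}\exp(-aN^r)$. So \eqref{tail}--\eqref{smooth} hold with constants independent of $\omega$.

\underline{Step 2: changing one coordinate.} Let $\omega$ and $\omega'$ differ only at $j$, and write $n=n_j$ and $k=k_{n_j}$. By \eqref{quantile}, the two values of $\log q(\alpha_n|x_0)$ differ by at least $\delta_j/2$ for large $j$, uniformly in $\omega$.

In case 1,
\[
n\chi^2(\mathbf P_{\omega'},\mathbf P_\omega)\le4nt_j\int g_j^2\,d\mu\le Cn\delta_j^\kappa N_j^{-D}=C\eta^\kappa.
\]
In case 2, consider the censored pair $(X,U\wedge t)$ with $t=2k/n$. The $\chi^2$ divergence between its two laws is at most $(2t+2t^2)\int g_j^2\,d\mu\le C\eta^2/n$. Since $U$ is uniform, the event $\{U_{k+1:n}<t\}$ has a probability that does not depend on $\omega$ and tends to one. On this event, an estimator using a single threshold is a function of the censored sample.

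Fix $\eta$, independently of $\Lambda$, so that the total variation distance between the two samples (censored in case 2) is at most $1/2$. Given a sequence of estimators of the kind considered, put
\[
\pi_j(\omega):=\mathbf P_\omega^{\otimes n_j}\Big(\big|\log\big(\hat q_{n_j}/q(\alpha_{n_j}|x_0)\big)\big|\ge\delta_j/4\Big).
\]
Then $\pi_j(\omega)+\pi_j(\omega')\ge1/2-o(1)$, uniformly in $\omega$.

\underline{Step 3: conclusion.} Draw the $\omega_j$ as independent fair bits. By Step 2 and Fatou's lemma, $\mathbb E\limsup_j\pi_j(\omega)\ge\limsup_j\mathbb E\pi_j(\omega)\ge1/4$. So some $\omega$ satisfies $\limsup_j\pi_j(\omega)\ge1/4$. On the other hand,
\[
\frac{\sqrt{k_{n_j}}}{L_{n_j}}\cdot\frac{\delta_j}4\ge\frac{\eta\epsilon\Lambda^{D/p}}4\ge2
\]
if $\Lambda$ was chosen large enough. Under $\mathbf P_\omega$, the convergence \eqref{clt} would then give $\limsup_j\pi_j(\omega)\le2\Phi(-2)<1/4$. This contradiction completes the proof of Theorem~\ref{thm:clt}.\qed

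\begin{proof}[Proof of Corollary \ref{cor:dim}]
Here $L_n\sim\log k$, so \eqref{cond2} means that $D<2r$. The power $2\rho+1=\rho\kappa$ of the quantity in \eqref{cond1} equals
\[
\sqrt k\,(k/n)^\rho(\log n)^{\rho D/r}L_n^{-\rho\kappa}.
\]
Along the integers $n$ with $k\le n^{1/\kappa}$, we have $\sqrt k(k/n)^\rho\le n^{-\rho/2}$, and both \eqref{cond1} and \eqref{cond3} hold. Along the other integers $L_n\asymp\log n$, and the two conditions are equivalent. Finally, $\sqrt k(k/n)^\rho$ can tend to zero arbitrarily slowly under \eqref{bias}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}

For the upper bound, take $k=\lceil n^{2/\kappa}\rceil$, $N=\lceil N^*_n\rceil$ and $m$ as in the last part of Proposition~\ref{prop:sigma}. Then $E_N(\sigma)\le Mn^{-1/\kappa}$ and $L_n\le\log(1/\alpha_n)$, and the bound follows from Lemma~\ref{lem:marginal}.

For the lower bound, consider two laws of $\mathcal C$ whose $n$-fold products are at total variation distance less than $1-2\beta$. No test between them has both error probabilities at most $\beta$. Consequently $2R_n$ is at least the distance between their values of $\log q(\alpha_n|x_0)$. We apply this twice.

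\underline{Step 1: the extrapolation term.} The construction is of the type used in \cite{HW84}. Let $X$ be uniform on $Q$ and independent of $Y=Z^{-\bar\gamma}$. Under $\mathbf P_0$, the variable $Z$ is uniform on $(0,1)$. Under $\mathbf P_1$, its distribution function is $z\min(1,z/v)^\delta$ on $(0,1)$, where $\delta=\eta n^{-1/\kappa}$ and $\rho Kv^\rho=\delta$.

Under $\mathbf P_1$ we have $\gamma=\bar\gamma/(1+\delta)$ and $U=v(Z/v)^{1+\delta}$. Thus $G(u)=u$ for $u\le v$, while for $v<u\le1$
\[
|G(u)/u-1|=1-(v/u)^{\delta/(1+\delta)}\le\delta\log(u/v)\le\frac\delta\rho(u/v)^\rho=Ku^\rho.
\]
So both laws belong to $\mathcal C$. Their $\chi^2$ divergence is $v\delta^2/(1+2\delta)\le C\eta^\kappa/n$, and their log-quantiles differ by $\bar\gamma\delta(1+\delta)^{-1}\log(v/\alpha_n)$. Since $v\asymp n^{-1/(2\rho+1)}$, a small enough $\eta$ gives $R_n\ge cn^{-1/\kappa}\log(1/\alpha_n)$.

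\underline{Step 2: the skedasis term.} Define
\[
\tau(z,N):=\left(\frac{c_\rho K^{1/\rho}z^2}{n\sigma_0f_0\lambda_N}\right)^{1/\kappa}.
\]
Since $\lambda_N\le CN^{-D}$, the next proposition completes the proof of Theorem~\ref{thm:rate}.

\begin{proposition}\label{prop:lower}
Let $0<z<z_\beta$, $0<\epsilon<1$ and $N=\lfloor(1-\epsilon)N^*_n\rfloor$. Then $R_n\ge(1-o(1))\,\bar\gamma\,\tau(z,N)$.
\end{proposition}

\begin{proof}
Write $\tau=\tau(z,N)$ and let $P_N$ attain $\lambda_N$. By H\"older's inequality and \eqref{psi}, $\int P_N\psi_N\,d\mu=o(\lambda_N^{1/\kappa})$. The polynomial
\[
g:=\tau\Big(P_N\psi_N-\int P_N\psi_N\,d\mu\Big)\in\Pi_{N^+}
\]
therefore has integral zero on $Q$ and, by \eqref{nikolskii} for the last bound,
\begin{equation}\label{gbounds}
g(x_0)\sim\tau,\qquad\int_Q|g|^\kappa\le(1+o(1))\tau^\kappa\lambda_N,\qquad\|g\|_\infty\le C(N^{2d}/n)^{1/\kappa}.
\end{equation}
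Put $s:=\sigma_0/(1-\|g\|_\infty)$, $K':=K(1-\|g\|_\infty)$ and
\[
h(x,u):=\sgn g(x)\,\big(|g(x)|-K'(1+\rho)u^\rho\big)_+ .
\]
We define two laws $\mathbf P_\pm$, with $Y=U^{-\bar\gamma}$. The covariate has density $f_0$ on $Q$, and its remaining mass lies outside $Q$. Given $X=x\in Q$, the variable $U$ has density $s(1\pm h(x,u))$ on $(0,u_0]$, and its remaining mass is spread uniformly on $(u_0,1)$. Given $X\notin Q$, it is uniform on $(0,1/s_1)$, where $s_1:=(1-2^df_0s)/(1-2^df_0)\le1/u_0$.

The skedasis functions are $\sigma_\pm=s(1\pm g)\ge\sigma_0$ on $Q$ and $s_1$ outside $Q$. They integrate to one. Since $|h-g|\le K'(1+\rho)u^\rho$, for $x\in Q$ and $u\le u_0$ we have
\[
|G_x(u)-\sigma_\pm(x)u|\le sK'u^{1+\rho}=K\sigma_0u^{1+\rho},
\]
which gives \eqref{tail}. Moreover $E_j(\sigma_\pm)=0$ for $j\ge N^+$. For $j<N^+$ and large $n$,
\[
E_j(\sigma_\pm)\le s\|g\|_\infty\le n^{-1/\kappa+o(1)}\le M\exp\big(-a(N^+)^r\big),
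\]
because $a(N^+)^r\sim(1-\epsilon)^r\kappa^{-1}\log n$. Hence $\mathbf P_\pm\in\mathcal C$.

Write $d\mathbf P_\pm=(1\pm\tilde h)\,d\mathbf P_0$, where $\mathbf P_0$ is the average of the two laws. Then $\tilde h=h$ on $Q\times(0,u_0]$, $\tilde h=-s(1-su_0)^{-1}\int h(x,u)\,du$ on $Q\times(u_0,1)$, and $\tilde h=0$ elsewhere. In particular $\sup|\tilde h|\to0$. The support of $h(x,\cdot)$ shrinks to zero uniformly in $x$, so the Cauchy--Schwarz inequality makes the second region negligible in $\int\tilde h^2d\mathbf P_0$. A direct integration gives
\[
\int_0^\infty h(x,u)^2\,du=\frac{|g(x)|^\kappa}{c_\rho K'^{1/\rho}}.
\]
With \eqref{gbounds} and the definition of $\tau$, we get $n\int\tilde h^2\,d\mathbf P_0\le z^2+o(1)$.

Consider a subsequence along which $n\int\tilde h^2\,d\mathbf P_0\to\zeta^2$, where $0\le\zeta\le z$. The log-likelihood ratio of one observation is $2\tilde h+O(|\tilde h|^3)$. By Lindeberg's theorem, that of the sample converges in law to $\mathcal N(\pm2\zeta^2,4\zeta^2)$ under $\mathbf P_\pm^{\otimes n}$. The total variation distance thus tends to $2\Phi(\zeta)-1\le2\Phi(z)-1<1-2\beta$. Finally, by \eqref{quantile}, the two log-quantiles differ by $(2+o(1))\bar\gamma\tau$.
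\end{proof}

\subsection{Proof of Theorem \ref{thm:const}}

Let $N:=\lceil N^*_n\rceil$ and $\tau:=\tau(z_\beta,N)$. By Lemma~\ref{lem:christoffel}, the theorem asserts that $R_n\sim\bar\gamma\tau$. The same lemma and Proposition~\ref{prop:lower}, with $z\uparrow z_\beta$ and $\epsilon\downarrow0$, give the lower bound. It remains to construct an estimator.

\underline{Step 1: the estimator.} Set aside $n_1:=\lceil n/\log\log n\rceil$ observations, and put $k_1:=\lceil n_1^{2/\kappa}\rceil$ and $u_*:=k_1/n_1$. Let $Y^\circ=b(U^\circ)^{-\gamma}$ be the $(k_1+1)$-th largest response of this subsample, and let $\hat\gamma^\circ$ be the corresponding Hill estimator. For the other $n-n_1\sim n$ observations, define
\[
\hat U_i:=u_*(Y_i/Y^\circ)^{-1/\hat\gamma^\circ},
\]
and let $w$ be the weights that Proposition~\ref{prop:optimal} attaches to them. Note that $W\asymp\tau\asymp(N^d/n)^{1/\kappa}$. Define $B$, $t$ and $V$ by
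\[
B:=\frac\tau{1+2\rho},\qquad\frac{Kt^\rho W^{\kappa'}}{\kappa'}=B,\qquad V:=\frac{2W^{\kappa'}}{\kappa'\sigma_0t}.
\]
Using $\kappa'(1+1/\rho)=\kappa$ and $c_\rho\kappa'^{\,1+1/\rho}=(1+2\rho)^\kappa/(2\rho^2)$, we find $z_\beta^2B^{1/\rho}V=4\rho^2B^\kappa$. Thus $z_\beta\sqrt V=2\rho B$ and
\begin{equation}\label{balance}
B+z_\beta\sqrt V=\tau.
\end{equation}
The estimator of $\sigma(x_0)$ is
\[
\tilde\sigma:=\sum_i\frac{w_i}{u_i}H\Big(\frac{\hat U_i}{u_i}\Big),\qquad u_i:=\max\big\{u_*,\,t|w_i|^{1/(1+\rho)}\big\},
\]
where $H(v):=\frac{1+\rho}\rho(1-v^\rho)_+$. This kernel is known from tail index estimation \cite{CDM85}.

\underline{Step 2: negligible terms.} Put $\Delta:=n^{-1/\kappa}(\log\log n)^2$. Then $u_*^\rho+E_N(\sigma)\le C\Delta$. Since $t\asymp W^{-1/(1+\rho)}$ and $u_*\sim n_1^{-1/(1+2\rho)}$, Proposition~\ref{prop:optimal} gives
\begin{equation}\label{small}
\|w\|_1\Delta=o(\tau),\qquad1\le\frac{u_i}{u_*}\le(\log n)^C,\qquad\max_i\frac{|w_i|}{u_i}\le\frac{(\log n)^C}{n^{2/\kappa}}=o(\tau).
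\end{equation}
By \eqref{hill}, with probability tending to one, both $|\log(U^\circ/u_*)|$ and $|\hat\gamma^\circ/\gamma-1|$ are at most $n^{-1/\kappa}\log\log n$. We condition on a first subsample with this property and on covariates for which Proposition~\ref{prop:optimal} applies. Primes denote conditional probabilities and moments.

We have $\hat U_i\le u$ if and only if $U_i\le\xi(u):=U^\circ(u/u_*)^{\hat\gamma^\circ/\gamma}$. For $0<v\le1$, \eqref{small} gives
\[
\Big|\log\frac{\xi(u_iv)}{u_iv}\Big|\le C\Delta\big(1+\log(1/v)\big),\qquad\text{hence}\qquad\Big|\frac{\xi(u_iv)}{u_i}-v\Big|\le C\Delta.
\]
Since $\max_iu_i\to0$, condition \eqref{tail} yields
\begin{equation}\label{cdf}
\left|\frac{\mathbb P'(\hat U_i\le u_iv)}{\sigma(X_i)u_i}-v\right|\le Ku_i^\rho v^{1+\rho}+C\Delta,\qquad0<v\le1.
\end{equation}

\underline{Step 3: bias and variance.} We integrate \eqref{cdf} against $-dH(v)=(1+\rho)v^{\rho-1}dv$ and against $-d(H^2)(v)$. Since $\int_0^1H=1$ and $\int_0^1H^2=2/\kappa'$, we obtain
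\[
\left|\frac{\mathbb E'H(\hat U_i/u_i)}{\sigma(X_i)u_i}-1\right|\le\frac{Ku_i^\rho}{\kappa'}+C\Delta,\qquad
\frac{\mathbb E'H^2(\hat U_i/u_i)}{\sigma(X_i)u_i}=\frac2{\kappa'}+o(1).
\]
The choice of $u_i$ gives $|w_i|u_i^\rho\le t^\rho|w_i|^{\kappa'}+|w_i|u_*^\rho$ and $w_i^2/u_i\le|w_i|^{\kappa'}/t$. So \eqref{exact}, \eqref{small} and Proposition~\ref{prop:optimal} imply
\[
\left|\frac{\mathbb E'\tilde\sigma}{\sigma(x_0)}-1\right|\le B+o(\tau),\qquad\operatorname{Var}'\Big(\frac{\tilde\sigma}{\sigma(x_0)}\Big)\le(1+o(1))V.
\]
The summands of $\tilde\sigma$ are conditionally independent, and they are uniformly $o(\sqrt V)$ by \eqref{small}. We use Chebyshev's inequality if the last variance is at most $\beta z_\beta^2V/2$, and the Berry--Esseen theorem otherwise. In view of \eqref{balance}, for every $\epsilon>0$ and for each sign,
\[
\limsup_{n\to\infty}\ \sup_{\mathcal C}\ \mathbb P\left(\pm\Big(\frac{\tilde\sigma}{\sigma(x_0)}-1\Big)>(1+\epsilon)\tau\right)<\beta.
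\]

Finally, we plug $\tilde\sigma$ into \eqref{plugin} with $k=\lceil n^{2/\kappa}\rceil$. The assumption on $\alpha_n$ means that $n^{-1/\kappa}\log(1/\alpha_n)=o(\tau)$. By Lemma~\ref{lem:marginal}, the logarithmic error is therefore $\gamma\log(\tilde\sigma/\sigma(x_0))+\oP(\tau)$. Hence $R_n\le(1+2\epsilon)\bar\gamma\tau$ for large $n$, which proves Theorem~\ref{thm:const}.\qed

\section{Appendix}

The scaling limit of $L^\kappa$ Christoffel functions is due to Levin and Lubinsky \cite{LL15}. We include a short proof of the case that we need.

\begin{lemma}\label{lem:christoffel}
If $x_0$ is interior to $Q$, then
\[
\lim_{N\to\infty}N^d\lambda_N=\prod_{j=1}^d\frac{\pi\sqrt{1-x_{0,j}^2}}{\mathscr C_\kappa}.
\]
\end{lemma}

\begin{proof}
The quantity $\lambda_N$ is the product of its one-dimensional analogues. One inequality follows by taking products of polynomials, and the other by integrating one variable at a time. So let $d=1$ and $x_0=\cos\theta_0$ with $0<\theta_0<\pi$.

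Let $P_N$ attain $\lambda_N$, and put $T_N(\theta):=P_N(\cos\theta)\sin\theta$. By Lemma~\ref{lem:needle}, $\int_0^\pi|T_N|^\kappa\le\lambda_N\le C/N$. By Bernstein's inequality, $|T_N|\ge\frac12\sup|T_N|$ on an interval of length $1/(2N)$ in $[0,\pi]$, so $\sup|T_N|\le C$. The entire functions $f_N(z):=T_N(\theta_0+\pi z/N)/\sin\theta_0$ thus satisfy $f_N(0)=1$ and $|f_N(z)|\le Ce^{\pi|\operatorname{Im}z|}$. Every subsequence has a further subsequence converging locally uniformly to some $f$ of exponential type at most $\pi$ with $f(0)=1$. Along it, Fatou's lemma gives
\[
\liminf N\lambda_N\ge\pi\sin\theta_0\int_{\mathbb R}|f|^\kappa\ge\frac{\pi\sin\theta_0}{\mathscr C_\kappa}.
\]

Conversely, let $f\in L^\kappa(\mathbb R)$ be entire of exponential type at most $\pi$, with $f(0)=1$. We may take $f$ real on $\mathbb R$, and then $f$ and its derivatives are bounded there. Let $\varphi$ be a real Schwartz function with $\varphi(0)=1$ and spectrum in $[-\pi,\pi]$. Replacing $f(t)$ by $f((1-\epsilon)t)\varphi(\epsilon t)$ changes its $L^\kappa$ norm arbitrarily little. So we may assume that $f$ is a Schwartz function with spectrum in $[-\pi,\pi]$. By Poisson summation, $S_N(\theta):=\sum_{j\in\mathbb Z}f(N(\theta+2\pi j)/\pi)$ is a trigonometric polynomial of degree less than $N$. Define $P\in\Pi_N$ by
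\[
P(\cos\theta):=S_N(\theta-\theta_0)+S_N(-\theta-\theta_0).
\]
Uniformly on $[0,\pi]$, this equals $f(N(\theta-\theta_0)/\pi)+O(N^{-2})$. Hence $P(x_0)\to1$ and $N\int_{-1}^1|P|^\kappa\to\pi\sin\theta_0\int_{\mathbb R}|f|^\kappa$. Taking the infimum over $f$ gives $\limsup N\lambda_N\le\pi\sin\theta_0/\mathscr C_\kappa$.
\end{proof}

\end{document}
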